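# Strategic Multi-Armed Bandits Without Collusion: Near-Optimal Regret in Every Equilibrium, Whatever the Arms Know

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose arms may keep part of each reward but cannot report more than they receive. We give one prior-free mechanism under which every equilibrium is truthful with overwhelming probability, and the player earns the second-highest mean with regret $O(\sqrt{KT}\log^2K\log T)$. The arms may know nothing about the reward distributions, or everything. They may also observe each other's reports and communicate freely. The rate is optimal up to logarithmic factors.

We also determine the cost of truthfulness. For fixed $K$ and $\varepsilon\le 1/T$, making truthful reporting an $\varepsilon$-equilibrium costs regret $\Theta(\min\{T,\sqrt{T\log(1/\varepsilon)}\})$, and no bound of order $\log(T)/\Delta$ is possible. Finally, no polynomially bounded bonus repairs UCB: either an arm gains $\Omega(T/\log^2T)$ by lying, or the regret is $\Omega(T/\log T)$. This answers a question of Ben Yahmed, Calauzènes and Perchet.

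## 1 Introduction

In a multi-armed bandit problem, a player repeatedly pulls one of $K$ arms and learns from the rewards which arm is best. If the rewards reach him intact, learning costs about $\sqrt{KT}$ over $T$ rounds.

Braverman et al. (2019) let each arm be an agent that sees its reward privately and decides how much to hand over. The player must then rely on competition, and the natural target is the second-highest mean. Repeated play gives the arms a way to avoid competing. They can all report little, share the pulls, and punish any arm that reports more.

We work under debt-free reporting, as in Ben Yahmed et al. (2024a): a sale can be concealed but not invented. We show that this constraint allows the player to learn at nearly the classical rate while leaving the arms no self-enforcing way to collude. He needs no information about what they know or see.

## 2 Problem Statement

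There are $K\ge2$ arms. Arm $k$ has a reward distribution $D_k$ on $[0,1]$ with mean $\mu_k$. The two largest means are $\mu_{(1)}\ge\mu_{(2)}$, and $\Delta=\mu_{(1)}-\mu_{(2)}$. Logarithms are natural unless a base is shown.

> **Model 1: Strategic bandits under debt-free reporting**
> 1. The player publicly commits to an algorithm.
> 2. In each round $t\le T$, unless he has halted, he pulls an arm $k_t$. The arm sees $r_t\sim D_{k_t}$ and hands over $x_t\in[0,r_t]$.
> 3. At the end he pays each arm a bonus $\Psi_k\in[0,T^2]$.

An *environment* specifies the arms' information. It consists of an arbitrary joint law for the instance $(D_1,\dots,D_K)$ and the arms' initial signals, together with arbitrary rules for observing the past and exchanging messages. We require only the following.

- The pulled arm sees its own reward and the player's announcements.
- Given the instance and the signals, rewards are independent draws from the $D_k$.
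- Nobody foresees future rewards or the player's future coins.
- Arms do not pay each other.

The player does not know the environment. Special cases include the *tacit* model, where pulls are public, and the *explicit* model, where reports are public too.

### 2.1 Arm Utility and Equilibria Among Arms

Under a strategy profile $\pi$, arm $k$ has utility
$$\mathcal U_k(\pi)=\mathbb E\Big[\sum_{t:k_t=k}(r_t-x_t)+\Psi_k\Big].$$
The profile is an *$\varepsilon$-equilibrium* if no arm can gain more than $\varepsilon$ by changing its own strategy. Every Nash, Bayes–Nash or subgame perfect equilibrium is a $0$-equilibrium. An arm is *truthful* if it always reports $x_t=r_t$.

### 2.2 Player's Strategic Regret

Bonuses are deducted from revenue, so the regret is
$$\mathcal R_T(\pi)=\mathbb E\Big[T\mu_{(2)}-\sum_t x_t+\sum_k\Psi_k\Big].$$
The benchmark uses the true means, which the arms cannot lower by misreporting.

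### 2.3 Related Work

Braverman et al. (2019) introduced the model and justified the benchmark. They showed that adversarial no-regret algorithms admit collusive approximate equilibria, and obtained regret $O(T^{2/3})$ in a particular equilibrium under debt-free reporting. Among their open problems, they note that learning throughout the horizon seems to invite collusion. We address this for stationary rewards. Ben Yahmed et al. (2024b) extended the collusion result to communicating arms. Esmaeili et al. (2025) obtain robust guarantees in a model where arms cannot see each other's pulls.

The closest work is Ben Yahmed et al. (2024a), from which we take the idea of combining successive elimination (Even-Dar et al., 2006) with deferred bonuses. In the tacit model, they state that truthfulness is dominant with regret $O(\log(T)/\Delta)$. Our Theorem 5.1 shows that these two properties, their Theorems 4.1 and 4.2, cannot hold together. For other profiles, their guarantee assumes bounded savings and is relative to the reported means. They ask whether UCB can be given suitable incentives and, citing Babaioff et al. (2014), expect difficulties.

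Kandasamy et al. (2023) learn a VCG mechanism from agents who do not know their values. Their rate is $T^{2/3}$, for a criterion that also controls the agents' regrets. Kleine Buening et al. (2024) obtain guarantees in every equilibrium for arms that misreport contexts and maximize their pulls.

We borrow several other ideas. Refunding reports at the margin is standard in models of cash diversion (DeMarzo and Fishman, 2007). Our unraveling argument is modeled on the finitely repeated prisoner's dilemma (see Benoît and Krishna, 1985), with small strict incentives as in Abreu and Matsushima (1992). The audit uses the randomized telescoping of Rhee and Glynn (2015). The lower bounds use virtual values (Myerson, 1981) and the difficulty of estimating a nonsmooth functional (Cai and Low, 2011).

### 2.4 Objectives and Challenges

We want regret $\tilde O(\sqrt{KT})$ in every equilibrium of every environment. There are three obstacles.

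First, low regret requires dropping inferior arms early, but the best arm's price depends on an accurate estimate of their means. Second, an arm that abandons a collusive agreement can be punished, so it needs a guarantee that survives every reaction. Third, incentives fail on rare statistical events, and backward induction amplifies these errors at each step. Induction over individual arms would amplify them exponentially in $K$.

### 2.5 Contributions

1. We introduce Audited Successive Elimination (A-SE). Under it, truthfulness is an equilibrium up to a negligible error, and all equilibria are truthful with overwhelming probability (Theorem 4.1).
2. Its regret is $\tilde O(\sqrt{KT})$ in all of these equilibria (Theorem 4.2).
3. We determine the tradeoff between truthfulness and regret for fixed $K$, and rule out logarithmic regret (Theorem 5.1).
4. We show that bonuses alone cannot repair UCB (Theorem 5.2).

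| | Observation model | Guarantee holds in | Regret |
|---|---|---|---|
| Braverman et al. (2019), debt-free | tacit | one equilibrium | $O(T^{2/3})$ |
| Ben Yahmed et al. (2024a) | tacit | truthful play | stated as $O(\log(T)/\Delta)$; see Theorem 5.1 |
| A-SE | arbitrary | every equilibrium | $\tilde O(\sqrt{KT})$ |

## 3 The Player Algorithm

The algorithm has an integer parameter $L\ge4\log T$. Put
$$B=\lceil\log_2K\rceil,\qquad \alpha_\ell=2^{-\ell},\qquad n_\ell=L4^\ell .$$
We assume $T\ge16KBL$, since otherwise halting at once satisfies all our bounds. Let $m\ge1$ be the largest integer with $4KBn_m\le T$. Set $N=n_1+\dots+n_m$ and $w=T-BN+1$.

**Rounding.** After each report, the player draws $V_t$ uniformly from $[0,1]$ and records the bit $y_t=\mathbf 1\{V_t\le x_t\}$. In the analysis we also use $y_t^*=\mathbf 1\{V_t\le r_t\}\ge y_t$, and say that the arm *lies* if $y_t\ne y^*_t$. Given $r_t$ and $x_t$, this has probability $r_t-x_t$.

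**Runs.** The procedure $\mathrm{Run}(k,n,\alpha,f)$ pulls arm $k$ up to $n$ times. It aborts as soon as, after some $j\le n$ pulls, the recorded bits sum to less than $jf-n\alpha$. It returns $0$ if it aborts, and the average bit otherwise. We call $f$ the *floor*.

**Tracks.** Give the arms distinct codes $c(k)\in\{0,1\}^B$. Each arm has $B$ separately sampled *tracks* $(k,b)$, $b\in[B]$. Track $(j,b)$ is a *rival* of arm $k$ if $c_b(j)\neq c_b(k)$. Thus every other arm owns at least one rival of $k$.

**Tables.** The player fills a table $a=(a_{i,\ell})$, with one entry for each track $i$ and level $\ell\in[m]$. The known entries of a track always form an initial segment. For a possibly incomplete table, define the *index* of a track and the best rival index by
$$u_{i,\ell}=\min\Big(\{1\}\cup\{a_{i,j}+\alpha_j:\ j\le\ell,\ a_{i,j}\text{ known}\}\Big),\qquad q_{k,\ell}=\max_{i\text{ rival of }k}u_{i,\ell}.$$
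Let $v_k$ be the largest $u_{i,m}$ among the complete tracks of arm $k$, or $-\infty$ if there is none. Arm $k$ is a *leader* if $v_k\ge u_{(j,b),m}$ for each of its rivals $(j,b)$, with strict inequality when $j<k$. There may be several leaders.

### 3.1 Algorithm Presentation

In the first two phases, each level is divided into $2B$ *stages* $(b,c)\in[B]\times\{0,1\}$. Stage $(b,c)$ visits, one after another, the tracks $(k,b)$ with $c_b(k)=c$. Their owners are the *movers* of the stage. The player announces each stage and each phase.

> **Algorithm 1: Audited Successive Elimination (A-SE)**
>
> **Phase 1 (elimination).** For $\ell=1,\dots,m$:
> - Drop, for the rest of this phase, each track with $u_{i,\ell-1}<\max_{i'}u_{i',\ell-1}-2\alpha_{\ell-1}$.
> - Visit each remaining track $i=(k,b)$ and set $a_{i,\ell}=\mathrm{Run}(k,n_\ell,\alpha_\ell,u_{i,\ell-1}-2\alpha_{\ell-1})$.
>
> Call the resulting table $a^{(0)}$. The *winner* $k^\star$ is its smallest leader $k$ with $v_k=\max_iu_{i,m}$, if there is one.
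>
> **Phase 2 (audit).** For $\ell=1,2,\dots$:
> - Visit every track $i$ and pull its arm $n_\ell$ times without interruption. If $a_{i,\ell}$ is missing, enter the value that the run above would have returned on these bits.
> - Call the table $a^{(\ell)}$. Stop if $\ell=m$, and otherwise stop with probability $1/2$.
>
> Let $Z$ be the last level audited.
>
> **Phase 3 (final runs).** A final run of length $n$ for arm $k$ is $\mathrm{Run}(k,n,\alpha_m,v_k-2\alpha_m)$.
> - If $Z=m$, each leader of $a^{(m)}$ other than $k^\star$ gets a final run of length $n_m$ and *weight* $2^{m-1}w$.
> - Then $k^\star$ gets a final run of length $\min\{w-1,\text{rounds left}\}$ and weight $w$.
>
> Halt and pay the bonuses.

**Definition 1 (Bonus).** A known entry $(i,\ell)$ of arm $k$ *qualifies* if $u_{i,\ell-1}\ge q_{k,\ell-1}-2\alpha_{\ell-1}$. It then earns the *credit*
$$(n_\ell+1)\,(a_{i,\ell}-q_{k,\ell-1}+6\alpha_{\ell-1})^+ .$$
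Let $C_k(a)$ be the total credit of arm $k$, and let $F_k(a)=C_k(a)+w(v_k-q_{k,m})^+$. The bonus is
$$\Psi_k=F_k(a^{(0)})+\sum_{d=1}^{Z}2^{d-1}\big(F_k(a^{(d)})-F_k(a^{(d-1)})\big)+2\sum_{\text{audit pulls of }k}y_t+\Phi_k .$$
Here $\Phi_k=w'(\bar a-v_k+6\alpha_m)^+$ if arm $k$ has a final run with weight $w'$ and result $\bar a$, and $\Phi_k=0$ otherwise.

An arm therefore gets its reports back, minus a discounted price set by its rivals. In expectation, the telescoping sum pays it as if the whole table had been filled. The expected length of the audit is only $O(\sqrt{KBLT})$.

## 4 Truthfulness in Every Equilibrium

**Theorem 4.1 (Incentive-Compatibility and Absence of Collusion).** *Let $\varepsilon=e^{-L}$. Under A-SE, in every environment:*

1. *Truthful reporting is an $\varepsilon$-equilibrium.*
2. *If $L\ge20B\log^2T$, then in every $\varepsilon$-equilibrium the probability that any arm ever lies is at most $T^{-10}$. The expected total amount withheld is at most $T^{-9}$.*

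*Proof.* See Appendices B and C.

Since reports cannot exceed rewards, the worst that an arm's rivals can do to it is report truthfully. No punishment is then worse than ordinary competition, and collusion unravels from the last stage. Movers of the same stage do not set each other's prices in that stage, so the induction has only $O(\log K\log T)$ steps.

Part 2 uses only deviations of the form "be truthful from this stage on". It therefore also covers correlated equilibria, and populations in which some arms are simply honest.

**Regret Bound.**

**Theorem 4.2 (Regret Bound).** *Under truthful reporting, on every instance, A-SE has regret $O(B^{3/2}\sqrt{KLT})$. The expected total reward generated is at least $T\mu_{(1)}-O(\sqrt{KBLT})$. With probability at least $1-1/T$, every bonus is $O(T\log T)$.*

*With $L=\lceil20B\log^2T\rceil$, every $e^{-L}$-equilibrium $\pi$ of every environment satisfies*
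$$\mathcal R_T(\pi)=O\big(\sqrt{KT}\,\log^2K\,\log T\big).$$

*Proof.* See Appendix D.

**Tightness of Regret.** Let $4\le K\le T$. There is a prior on Bernoulli instances with $\lfloor K/2\rfloor$ arms under which every bandit algorithm collects at most $T\mu_{(1)}-\Omega(\sqrt{KT})$ in expectation (Auer et al., 2002b). Duplicate each arm, so that $\mu_{(2)}=\mu_{(1)}$, and add a zero arm if $K$ is odd. Give the arms no initial signals. The player and the arms together then form a bandit algorithm, and revenue cannot exceed total reward. Hence every mechanism has regret $\Omega(\sqrt{KT})$ under every profile.

## 5 Regret Analysis Across Arbitrary Mechanisms

Call a mechanism *$\varepsilon$-truthful* if truthful reporting is an $\varepsilon$-equilibrium on every fixed Bernoulli instance. The deviations used below depend only on an arm's own rewards, so the results hold in every observation model.

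**Theorem 5.1 (The Cost of Truthfulness).**

1. *Under truthful reporting, a $0$-truthful mechanism has expected net revenue at most $0$ on every Bernoulli instance.*
2. *Let $\varepsilon\le1/T$ and $\lambda=\min\{T,\log(1/\varepsilon)\}$. Let arms 1 and 2 be Bernoulli with independent uniform means in $[1/3,2/3]$, and let all other rewards be zero. Under truthful reporting, every $\varepsilon$-truthful mechanism has average regret at least*
$$\frac{\sqrt{T\lambda}}{1800}-6T^{1/4}.$$

*Proof.* See Appendix E.

Part 1 needs only that expected bonuses are finite and that an arm reporting only zeros is not charged. In particular, it applies to the bonus of Ben Yahmed et al. (2024a), with any finite nonnegative convention at ties.

Part 2 excludes logarithmic regret. For fixed $K$ the regret is always $O(T^2)$, so a bound $O(\log(T)/\Delta)$ would average to $O(\log^2T)$ over these instances.

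Taking $L=\lceil4\log(1/\varepsilon)\rceil$ in Section 4 gives a matching upper bound. For fixed $K$ and $\varepsilon\le 1/T$, the minimax regret of $\varepsilon$-truthful mechanisms is therefore
$$\Theta\big(\min\{T,\sqrt{T\log(1/\varepsilon)}\}\big).$$

The next result shows that the extra sampling in the audit cannot be replaced by payments. Let $\nu_p$ be the Bernoulli instance with means $(1,p,1/2)$, where $p\in[1/4,3/4]$. All these instances have $\Delta\ge1/4$.

**Theorem 5.2 (Bonuses Cannot Repair UCB).** *Consider an $\varepsilon$-truthful mechanism with $K=3$ and $\varepsilon\le T$. Suppose its sampling rule has classical pseudo-regret at most $\rho_0$ on all Bernoulli instances. Let $R\ge0$ bound its strategic regret under truthful reporting on all $\nu_p$, and put $\eta=\rho_0\log T+\sqrt{(1+\varepsilon)T}$. There are universal constants $c,C>0$ such that, for $n,M\ge1$:*

1. *If on every $\nu_p$ arm 2 is pulled more than $n$ times with probability at most $T^{-2}$, then $R\ge cT/n-C\eta$.*
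2. *If bonuses are at most $MT$ and on every $\nu_p$ arm 2 is pulled at most $n$ times in expectation, then $R\ge cT/(Mn)-C\eta$.*

*In particular, if the sampling rule is UCB1 and $\varepsilon\le c'T/\log^2T$ for a small universal $c'$, then $R=\Omega(T/\log T)$.*

*Proof.* See Appendix F.

For bonuses of size $O(T)$, part 2 gives the same conclusion for every sampling rule with the usual gap-dependent logarithmic regret bound.

## 6 Limitations and Future Work

The tolerance in Theorem 4.1(2) is $\exp(-\Theta(\log K\log^2T))$. This covers all exact equilibria, and part 1 shows that the class covered is never empty. It does not cover the much coarser approximate equilibria of Braverman et al. (2019). Whether inverse-polynomial tolerance is compatible with the same regret is open.

The mechanism relies on commitment, money and risk neutrality. It does not address cartels with side payments. The lower bounds of Section 5 concern truthful reporting, and do not apply when informed arms use their reports as bids. We have not optimized the logarithmic factors.

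## 7 Conclusion

Under debt-free reporting, a player can learn at nearly the classical minimax rate and collect the second-highest mean in every equilibrium, whatever the arms know or tell each other. Truthful reporting does have a cost: it excludes logarithmic regret, and it requires more samples of inferior arms than UCB takes.

## A Useful Inequalities

**Fact A.1 (Hoeffding, 1963, maximal form).** Let $X_1,\dots,X_n$ be independent and centered, each with values in an interval of length $\kappa$. Then
$$\mathbb P\Big(\max_{j\le n}\sum_{i\le j}X_i\ge x\Big)\le e^{-2x^2/(n\kappa^2)}\qquad(x>0).$$

**Fact A.2 (Bernstein, 1914).** There is $c>0$ such that, for $n\ge1$, every polynomial of degree at most $n$ differs from $|x|$ by at least $c/n$ somewhere on $[-1,1]$.

## B Utilities Under A-SE

The choice of parameters gives $T\ge32$, $4^m\le T/8$, $KBm\le T/16$ and $N\le\frac43n_m$. The weights $n_\ell+1$ of one arm's entries, together with $w$, sum to
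$$T+Bm+1\le2T.\tag{1}$$

### B.1 Feasibility

**Lemma B.1.** *A-SE uses at most $T$ rounds, every final run has prescribed length at least $n_m$, and $0\le\Psi_k\le T^2$. Every entry recorded in Phase 1 qualifies, however the table is extended. The winner remains a leader, with the same $v_{k^\star}$, in every extension of $a^{(0)}$.*

*Proof.* At most $2KBN+(K-1)n_m\le T-n_m$ rounds precede the winner's run, and $w-1\ge n_m$.

Filling in entries can only lower indices. It leaves $u_{i,\ell}$ unchanged if $a_{i,\ell}$ was already known. So $q_{k,\ell}$ can only fall and $v_k$ can only rise. The elimination rule now gives the claim on qualification. The claim on the winner follows because its complete track already has the largest index.

It also follows that $F_k(a^{(d)})$ is nondecreasing in $d$, so $\Psi_k\ge0$. By (1), $F_k\le14T$. Hence $\Psi_k\le2^{m-1}(14T+4T)+2T\le10\cdot2^mT\le T^2$. ∎

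### B.2 A Single Run

Consider a run of length $n$ and tolerance $\alpha$ for an arm of mean $\mu$. Draw its $n$ true bits in advance, and let $\bar a^*$ be their average. Call them *typical* if $|\sum_{i\le j}(y^*_i-\mu)|\le n\alpha$ for all $j\le n$. Every run in A-SE has $n\alpha\ge2$ and $n\alpha^2\ge L$. By Fact A.1, its bits are typical except with probability $2e^{-2L}$.

**Lemma B.2.** *Suppose the bits are typical, $f\le\mu$, $p\le f-4\alpha$ and $w'\ge n+1$. Let $h$ be the number of lies in the run and $\bar a$ its result. If $h=0$, the run does not abort and $\bar a=\bar a^*\ge p$. If $h\ge1$, then*
$$h+w'(\bar a-p)^+\le w'(\bar a^*-p)-1/n .$$

*Proof.* The first claim follows from $\sum_{i\le j}y_i^*\ge jf-n\alpha$. For $h\ge1$ there are three cases.

*The run does not abort.* Then $\bar a=\bar a^*-h/n\ge f-\alpha\ge p$. The left side equals $w'(\bar a^*-p)-h(w'/n-1)$, which suffices.

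*The run aborts and $p<0$.* Then $1\le h\le n\bar a^*$. The left side is at most $w'(\bar a^*-p)-(w'-n)\bar a^*$, and $\bar a^*\ge1/n$.

*The run aborts at pull $j$ and $p\ge0$.* The left side is $h$. Since the run survived $j-1$ pulls,
$$h\le(j\mu+n\alpha)-\big((j-1)f-n\alpha\big)\le n(\mu-f)+2n\alpha+1 .$$
On the other hand, $w'(\bar a^*-p)\ge n(\mu-f)+3n\alpha$, and $n\alpha\ge2$. ∎

### B.3 A Formula for the Utility

We put all strategy profiles on one probability space. Draw in advance the instance, the signals, and all randomness used by the arms and their communication. Attach to each entry $(i,\ell)$ a stack of $n_\ell$ independent pairs $(r,V)$. This stack feeds the pulls that determine the entry, whether they occur in Phase 1 or Phase 2. All other pulls use separate stacks. The stack for each pull is chosen from the past, so the law of the game is unchanged.

Let $a^*$ be the table of average true bits, and let $\mathcal E$ be the event that all entry stacks are typical. Put $\beta=Te^{-2L}$. With probability at least $1-\beta$, $\mathcal E$ holds and the bits of all final runs are typical.

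On $\mathcal E$, a track $i$ of arm $k$ satisfies:
$$u_{i,\ell}\le\mu_k+2\alpha_\ell\quad\text{if }\ell=0,\text{ or if }a_{i,\ell}\text{ is known and at most }a^*_{i,\ell};\tag{2}$$
$$u_{i,\ell}\ge\mu_k\quad\text{if the known entries of }i\text{ agree with }a^*.\tag{3}$$
Debt-free reporting makes every recorded entry at most its value in $a^*$. By (2), on $\mathcal E$ every floor is at most the mean of the arm concerned, under any profile.

The *long play* is the course of Phases 1 and 2 when the audit never stops early. It is independent of $Z$, and the actual Phases 1 and 2 form an initial segment of it. It has $S=4Bm$ stages and produces a complete table, now denoted by $a$. In the long play, define
$$W_k=\#\{\text{lies of }k\text{ in Phase 1}\}-\sum_{\ell=1}^m2^{1-\ell}\,\#\{\text{lies of }k\text{ at audit level }\ell\}.$$
For complete tables define
$$G_k(a)=C_k(a)+w\,\mathbf 1\{k\text{ is a leader}\}\,(\mu_k-q_{k,m}+6\alpha_m)^+\in[0,14T].$$
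Each credit, and the last term, is nondecreasing in the entries of $k$, nonincreasing in the entries of its rivals, and independent of all other entries.

Finally, let $\delta=2T^2\beta$ and $A_k=2B\,\mathbb E[\mu_k]\sum_\ell2^{1-\ell}n_\ell$. Neither depends on the profile.

**Lemma B.3.** *For every profile,*
$$\mathcal U_k\le\mathbb E[W_k+G_k(a)]+A_k+\delta-\tfrac1T\,\mathbb P(k\text{ lies in Phase 3}).$$
*If $k$ is truthful in Phase 3, then also $\mathcal U_k\ge\mathbb E[W_k+G_k(a)]+A_k-\delta$.*

*Proof.* In expectation we may replace $r_t-x_t$ by $y_t^*-y_t$. Including its refund, an audit pull yields $2y_t^*-(y_t^*-y_t)$. Since $\mathbb P(Z\ge d)=2^{1-d}$, the savings in Phases 1 and 2 and the audit refunds contribute $\mathbb EW_k+A_k$. For the same reason, the first two terms of $\Psi_k$ contribute $\mathbb EF_k(a)$.

For the final run, apply Lemma B.2 with $p=v_k-6\alpha_m$. Savings plus $\Phi_k$ are at most $w'(\bar a^*-p)-\mathbf 1\{\text{lie}\}/T$, with equality if there is no lie. This can fail only on an event of probability at most $\beta$, where the two sides differ by at most $10w'\le T^2$.

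Given the instance and the history before the run, $\bar a^*$ has mean $\mu_k$. The winner always has weight $w$. Every other leader of $a$ has weight $2^{m-1}w$ with probability $2^{1-m}$, and no run otherwise. So the expected contribution of $w'(\bar a^*-p)$ is
$$w\,\mathbb E\big[\mathbf 1\{k\text{ is a leader of }a\}(\mu_k-v_k+6\alpha_m)\big].$$
Also, $(v_k-q_{k,m})^+=\mathbf 1\{k\text{ is a leader}\}(v_k-q_{k,m})$. Adding $\mathbb EF_k(a)$ therefore gives $\mathbb EG_k(a)$, except for the positive part in its last term. On $\mathcal E$, a leader has $q_{k,m}\le v_k\le\mu_k+2\alpha_m$. The positive part thus changes the expectation by at most $T\beta$. ∎

## C Proof of Theorem 4.1

For $1\le s\le S+1$, let $a^{[s]}$ agree with $a$ on the entries recorded before stage $s$ of the long play, and with $a^*$ elsewhere. Let $W_k^{[s]}$ be the part of $W_k$ accumulated before stage $s$. Define
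$$H_k^s=W_k^{[s]}+G_k(a^{[s]})\in[-T,15T].$$
Thus $H_k^1=G_k(a^*)$ and $H_k^{S+1}=W_k+G_k(a)$. The variable $H_k^s$ depends on the profile only through play before stage $s$.

**Lemma C.1.** *On $\mathcal E$, under every profile:*

- *(a) If $k$ is a mover of stage $s$, then $H_k^{s+1}=H_k^s$ when $k$ does not lie in that stage, and $H_k^{s+1}\le H_k^s-1/T$ when it does.*
- *(b) If $k$ is not a mover, then $H_k^{s+1}\ge H_k^s$, with equality when nobody lies in that stage.*

*Proof.* By Lemma B.2 and (2), an entry recorded without a lie equals its value in $a^*$.

In case (b), arm $k$ is not pulled. Passing from $a^{[s]}$ to $a^{[s+1]}$ can only lower entries of its rivals, so the claim follows from the monotonicity of $G_k$.

In case (a), no track visited in this stage is a rival of $k$. Only the pulls of $k$ can therefore change $H_k$, and nothing changes if $k$ does not lie. If it lies in the audit, $W_k$ falls by at least $2^{1-m}\ge1/T$ and $G_k$ does not rise.

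Suppose it lies in the Phase 1 run for entry $(i,\ell)$. This entry qualifies in both tables, by Lemma B.1. Its price $p=q_{k,\ell-1}-6\alpha_{\ell-1}$ is the same in both, and
$$p\le u_{i,\ell-1}-4\alpha_{\ell-1}=f-4\alpha_\ell,$$
where $f$ is the floor of the run. By Lemma B.2, the lost credit exceeds the number of lies by at least $1/T$. No other term of $G_k$ rises. ∎

Since $L\ge4\log T$,
$$2\delta+33T\beta\le T^4e^{-2L}\le\varepsilon.\tag{4}$$

**Part 1.** Suppose all arms other than $k$ are truthful. On $\mathcal E$, Lemma C.1 gives $H_k^{S+1}\le H_k^1$, with equality if $k$ is truthful too. By Lemma B.3 and (4), a deviation gains at most $2\delta+32T\beta\le\varepsilon$.

**Part 2.** Let $\pi$ be an $\varepsilon$-equilibrium. Let $e_s$ be the probability that some arm lies in stage $s$ or later of its long play, so that $e_{S+1}=0$.

Fix a mover $k$ of stage $s$. Let $\pi'$ be the profile in which $k$ switches to truthful reporting at the start of that stage. However the other arms react, Lemma C.1 shows that $H_k$ never decreases afterwards on $\mathcal E$. Therefore
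$$\mathcal U_k(\pi')\ge\mathbb EH_k^s+A_k-\delta-16T\beta .$$
The variable $H_k^s$ is the same under $\pi$. If $\mathcal E$ holds and nobody lies after stage $s$ under $\pi$, then
$$H_k^{S+1}\le H_k^s-\tfrac1T\mathbf 1\{k\text{ lies in stage }s\}.$$
Therefore
$$\mathcal U_k(\pi)\le\mathbb EH_k^s+A_k+\delta-\tfrac1T\mathbb P(k\text{ lies in stage }s)+17T(\beta+e_{s+1}).$$
The equilibrium condition and (4) give
$$\mathbb P(k\text{ lies in stage }s)\le2T\varepsilon+17T^2e_{s+1}.$$
Summing over at most $T/16$ movers yields $e_s+\varepsilon\le T^4(e_{s+1}+\varepsilon)$. Since $S\le4B\log T$ and $\log T\ge3$,
$$e_1\le T^{4S}\varepsilon\le e^{-4\log^2T}\le T^{-12}.$$

Finally, let arm $k$ switch to truthful reporting at the start of Phase 3. The long play is unchanged, so Lemma B.3 gives
$$\mathbb P(k\text{ lies in Phase 3})\le T(\varepsilon+2\delta)\le2T\varepsilon.$$
The probability of any lie is thus at most $T^{-12}+T^2\varepsilon\le T^{-10}$. The expected amount withheld equals the expected number of lies, which is at most $T^{-9}$. ∎

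## D Proof of Theorem 4.2

Fix an instance and let all arms be truthful. Put $\rho=T\alpha_m$. The definition of $m$ gives
$$\rho\le4\sqrt{KBLT},\qquad KB\sum_{\ell\le m}n_\ell\alpha_\ell\le\rho/2.\tag{5}$$
Atypical stacks contribute $O(1)$ to the expectations below. In the pathwise bounds we assume that all entry stacks and final runs are typical. Then no run aborts and $a=a^*$.

**Total reward.** In Phase 1, induction on $\ell$ gives $\max_iu_{i,\ell}\le\mu_{(1)}+2\alpha_\ell$. Indeed, sampled tracks satisfy (2). A track dropped at level $\ell$ has index below $\max_iu_{i,\ell-1}-2\alpha_{\ell-1}\le\mu_{(1)}$.

By (3), no track of an optimal arm is dropped. The largest final index is therefore attained only by complete tracks, and the smallest arm attaining it is the winner. By (2), its gap to $\mu_{(1)}$ is at most $2\alpha_m$. Phase 1 uses at least $BN$ rounds, so the winner's run uses all remaining rounds.

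An arm sampled at level $\ell$ of Phase 1 has gap at most $4\alpha_{\ell-1}=8\alpha_\ell$. By (5), Phase 1 loses at most $4\rho$. The audit has expected length at most $\rho$. The other leaders' runs have expected total length at most $2^{1-m}Kn_m\le\rho$, and the winner's run loses at most $2\rho$. Hence
$$\mathbb E\sum_tr_t\ge T\mu_{(1)}-8\rho-O(1).\tag{6}$$

**Number of leaders.** Here we do not condition on typicality. In $a^*$, the indices $u_{(k,b),m}$ are independent, and identically distributed for each fixed $k$. Choose $b_k$ uniformly among the coordinates attaining $v_k$. By symmetry, given $(v_1,\dots,v_K)$, the $b_k$ are independent and uniform on $[B]$.

Order the arms by decreasing $v_k$, putting smaller arm numbers first in ties. The $r$-th arm can be a leader only if, for every earlier arm $j$, the track $(j,b_j)$ is not its rival. Distinct codes differ in some coordinate, so this has probability at most $(1-1/B)^{r-1}$. The expected number of leaders is at most $B$.

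**Utilities.** Let $g_k=(\mu_k-\max_{j\neq k}\mu_j)^+$, so that $\sum_kg_k=\Delta$. Every other arm owns a rival of $k$, so (3) gives $q_{k,\ell}\ge\max_{j\ne k}\mu_j$.

A credit at level $\ell$ is therefore at most $(n_\ell+1)(g_k+13\alpha_\ell)$. For a leader, the last term of $G_k$ is at most $w(g_k+6\alpha_m)$. By (5), $\sum_kA_k\le2\rho$. Lemma B.3, (1) and (5) now give
$$\sum_k\mathcal U_k\le(T+Bm+1)\Delta+13\rho+6B\rho+2\rho+O(1)=T\Delta+O(B\rho).$$
Net revenue equals total reward minus the arms' utilities. With (6), the regret is $O(B\rho)=O(B^{3/2}\sqrt{KLT})$.

**Size of the bonuses.** Passing from $a^{(d-1)}$ to $a^{(d)}$ leaves indices of level below $d$ unchanged. By (2) and (3), it lowers the others by at most $2\alpha_{d-1}$. Previously known entries of level at most $d$ keep their credit, and those of higher level already qualify.

An arm with missing entries is not optimal, so $g_k=0$. Its new credits are at most $13\alpha_d(n_d+1)$ each, and $w(v_k-q_{k,m})^+\le2\alpha_mw$. For every other arm, $v_k$ is unchanged. By (1), $F_k$ therefore rises by at most $26T\alpha_d$. Also, $\Phi_k\le2^{m-1}w\cdot7\alpha_m\le4T$. Hence $\Psi_k=O(mT)$.

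**Equilibria.** By Theorem 4.1, an equilibrium has the same pulls, bits and bonuses as truthful play, except with probability $T^{-10}$. Since $\mathbb E\sum_tx_t=\mathbb E\sum_ty_t$ and bonuses are at most $T^2$, the two regrets differ by at most $1$. Averaging the truthful bound over instances and substituting $L$ completes the proof. ∎

## E Proof of Theorem 5.1

Single out one arm. Fix the other arms' distributions and let them be truthful. For $y\in\{0,1\}^T$, suppose the arm reports $y_i$ at its $i$-th pull. Let $\psi(y)$ be its expected bonus, and $\gamma_i(y)$ the probability that it is pulled at least $i$ times. The latter depends only on $y_{<i}$.

Write $\mathbb E_z$ for expectation over independent Bernoulli$(z)$ coordinates. A truthful arm of mean $z$ has utility $U(z)=\mathbb E_z\psi$ and expected number of pulls $Q(z)=\sum_i\mathbb E_z\gamma_i$. Its expected net payment is $zQ(z)-U(z)$.

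For $0<z<1$, define the following functions of $y_{<i}$:
$$b_i=\mathbb E_z[\psi\mid y_{<i},y_i=1]-\mathbb E_z[\psi\mid y_{<i},y_i=0],\qquad X_i=(\gamma_i-b_i)^+ .$$
An arm of mean $z$ can hide its $i$-th reward whenever $X_i>0$ and otherwise be truthful. This gains $z\,\mathbb E_zX_i$. Hence
$$\mathbb E_zX_i\le\varepsilon/z.\tag{7}$$
For $z'>z$, change the coordinates from Bernoulli$(z)$ to Bernoulli$(z')$ one at a time, starting with the first. This gives
$$U(z')-U(z)=(z'-z)\sum_i\mathbb E_{z'}b_i\ \ge\ (z'-z)\Big(Q(z')-\sum_i\mathbb E_{z'}X_i\Big).\tag{8}$$

**Part 1.** If $\varepsilon=0$, then (7) forces $X_i\equiv0$, because every sequence has positive probability. Letting $z\downarrow0$ in (8) gives $z'Q(z')-U(z')\le-U(0)\le0$. This holds for every arm, and trivially for an arm of mean zero.

**Part 2.** We may replace $\varepsilon$ by $e^{-\lambda}$, and we have $\lambda\ge\log T$. Let $h=\sqrt{\lambda/T}/50\le1/50$. Take $z'\in[1/3,2/3]$ and $z=z'-h$.

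Under $\mathbb P_{z'}$, the log-likelihood ratio $\log(d\mathbb P_{z'}/d\mathbb P_z)$ has mean at most $5Th^2\le\lambda/8$. It is a sum of $T$ independent terms, each with range at most $5h$. By Fact A.1, it exceeds $\lambda/4$ with probability at most
$$\exp\Big(-\frac{2(\lambda/8)^2}{25Th^2}\Big)\le e^{-3\lambda}\le T^{-3}.$$
Since $X_i\le2T^2$, (7) gives $\mathbb E_{z'}X_i\le4\varepsilon e^{\lambda/4}+2/T$. With $\xi=6T^{1/4}$, inequality (8) becomes
$$U(z')\ge U(z'-h)+h\big(Q(z')-\xi\big).$$

Start from $x\in[1/3,2/3]$ and iterate until the argument falls below $1/3$. The steps have total length at most $1/2$ and $U\ge0$, so
$$U(x)\ge h\sum_{j\ge0:\ x-jh\ge1/3}Q(x-jh)-\xi/2 .$$
Average over uniform $x$. The arm's expected net payment is at most $\mathbb E[Q(x)\varphi(x)]+\xi/2$, where
$$\varphi(x)=x-h\Big(\Big\lfloor\frac{2/3-x}{h}\Big\rfloor+1\Big)=2x-\tfrac23-\sigma(x),\qquad\sigma(x)=h-\big((\tfrac23-x)\bmod h\big).$$

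Apply this to each of the two arms, conditionally on the other's mean. Their pulls total at most $T$, and the remaining arms bring no revenue. Expected revenue is therefore at most
$$T\,\mathbb E\max\{\varphi(\mu_1),\varphi(\mu_2),0\}+\xi.$$
Since $0<\sigma\le h\le 1/50$,
$$\max\{\varphi(\mu_1),\varphi(\mu_2),0\}\le2\mu_{(1)}-\tfrac23-\sigma(\mu_1)\,\mathbf 1\{\mu_1\ge\tfrac59,\ \mu_2\le\tfrac49\}.$$
We have $\mathbb E[2\mu_{(1)}-2/3]=4/9=\mathbb E\mu_{(2)}$. The function $\sigma$ averages $h/2$ over each period, and complete periods cover at least half of $[5/9,2/3]$. The subtracted term thus has expectation at least $h/36$. The average regret is at least $Th/36-\xi$, as claimed. ∎

## F Proof of Theorem 5.2

We first show that the bonus of arm 1 must estimate $\mu=\max\{p,1/2\}$ with small bias. Fix $p$, and define $U(z)$ and $Q(z)$ for arm 1 as in Appendix E. Revenue on $\nu_p$ is at most $T-U(1)$, so
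$$U(1)\le T(1-\mu)+R .$$

An arm of mean $z'>z$ can imitate mean $z$ by passing on each reward with probability $z/z'$. It then keeps $z'-z$ per pull in expectation. Hence $U(z')\ge U(z)+(z'-z)Q(z)-\varepsilon$.

Put $J=\lceil\sqrt{T/(1+\varepsilon)}\rceil$, $h=(1-\mu)/J$ and $z_j=\mu+jh$. The classical regret bound gives $Q(z_j)\ge T-\rho_0/(jh)$. Summing over $j=1,\dots,J-1$ and using $U(z_1)\ge0$,
$$U(1)\ge T(1-\mu)-T/J-\rho_0(1+\log J)-J\varepsilon .$$
Writing $\phi(p)=\mathbb E_{\nu_p}[\Psi_1]/T$, we conclude that
$$\big|\phi(p)-1+\max\{p,\tfrac12\}\big|\le\theta:=\frac{R+O(\eta)}{T}\qquad\text{for all }p\in[\tfrac14,\tfrac34].\tag{9}$$

Let $I_1$ and $I_0$ count the ones and zeros reported by arm 2. The likelihood of a play depends on $p$ only through the factor $p^{I_1}(1-p)^{I_0}$.

**Part 1.** The function $\mathbb E_{\nu_p}[\Psi_1\mathbf 1\{I_0+I_1\le n\}]/T$ is a polynomial in $p$ of degree at most $n$. It lies within $1/T$ of $\phi$, because $\Psi_1\le T^2$. With $x=4p-2$, we have $\max\{p,1/2\}=1/2+(x+|x|)/8$. Fact A.2 and (9) give $\theta+1/T=\Omega(1/n)$, which proves the claim.

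**Part 2.** Let
$$\zeta=\frac{I_1}{p}-\frac{I_0}{1-p},\qquad \iota=\frac{I_1}{p^2}+\frac{I_0}{(1-p)^2}.$$
Differentiating the likelihood twice gives $\phi''(p)=\mathbb E[(\Psi_1/T)(\zeta^2-\iota)]$. The same computation for a constant bonus, together with Wald's identity, gives
$$\mathbb E\zeta^2=\mathbb E\iota=\frac{\mathbb E[I_0+I_1]}{p(1-p)}\le6n .$$
Thus $|\phi''|\le6Mn$. For $0<t\le1/4$, (9) implies
$$t-4\theta\le2\phi(\tfrac12)-\phi(\tfrac12+t)-\phi(\tfrac12-t)\le6Mnt^2 .$$
Taking $t=1/(12Mn)$ gives $\theta\ge1/(96Mn)$.

**UCB1.** This algorithm pulls the arm with the largest empirical mean plus $\sqrt{2\log(t)/j}$, where $j$ is that arm's number of pulls. For three arms it has $\rho_0=O(\sqrt{T\log T})$ (Auer et al., 2002a).

On $\nu_p$, the index of arm 1 is always at least $1$. Let $n=\lceil128\log T\rceil$. Arm 2 can be pulled more than $n$ times only if its first $n$ rewards average at least $7/8$. By Fact A.1, this has probability at most $T^{-4}$. Part 1 now gives $R=\Omega(T/\log T)$ whenever $\varepsilon\le c'T/\log^2T$. ∎
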